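\documentclass[amsmath,amssymb]{revtex4}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Zd{\mathbb{Z}^d}
\def\tr{\mathrm{tr}\,}
\def\pf{\noindent\textbf{Proof}\newline}

\begin{document}

\title{\bf The analogical Hopfield network with positively correlated pixels.\\ Exact ergodic region and fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Hopfield network, at any load $\alpha>0$, whose patterns are independent samples of a stationary Gaussian field on a $d$-dimensional torus with nonnegative summable covariance. We find its critical line exactly. Above the critical temperature the network behaves as a lattice Ising ferromagnet with a self-consistent coupling, and the overlap vanishes. The suitably normalized partition function is then asymptotically log-normal, even where its expectation is infinite. At every temperature below the critical one the overlap does not vanish. The line is expressed through the energy and the bubble diagram of the ferromagnet, and it reduces to $T=1+\sqrt\alpha$ for white noise. For nearest neighbor covariances in $d\le4$, the ergodic region ends at every load with a divergent spin glass susceptibility and a bounded magnetic one. In $d\ge5$ the two exchange their roles above a finite load.
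\end{abstract}

\maketitle

\section{Introduction}

According to Amit, Gutfreund and Sompolinsky \cite{AGS}, a Hopfield network \cite{Hop} of $N$ neurons that stores $\alpha N$ patterns with independent entries is ergodic above the temperature $1+\sqrt\alpha$. Barra and Guerra \cite{BG} considered the analogical model, where the entries are Gaussian and a pattern is read as a gray scale image. From the moments of the partition function they obtained the free energy, a log-normal limit and Gaussian overlaps in part of the ergodic region. They expected these results to hold in all of it.

For independent entries the theory is now well developed. The free energy is known at all temperatures for Gaussian patterns \cite{CCM}, for binary patterns \cite{ABC}, and for orthogonally invariant couplings \cite{OAI}. High temperature fluctuations, in the spirit of \cite{ALR}, are treated in \cite{CL}. For spherical neurons they are known up to and including the critical point \cite{DGHL}.

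The pixels of an image, however, are correlated. The synaptic matrix then has a nonzero mean which is tied to the lattice, and its law is not rotation invariant, so the above results do not apply. Work on correlated patterns has mostly addressed the storage capacity (\textit{e.g.} \cite{Mon,Low,DI,Sto}). The closest rigorous relative is the Sherrington-Kirkpatrick model with an added short range interaction, studied under high temperature conditions in \cite{CGL,CGT}. To our knowledge, the exact ergodic region had not been established for any network with spatially correlated patterns.

In this paper we determine it for stationary Gaussian patterns with nonnegative summable covariance, in every dimension and at every load. The critical temperature is
$$T_c=e(K)+\sqrt{\alpha B(K)},\qquad\text{where}\quad K^2B(K)=\alpha .$$
Here $e$ and $B$ are the energy and the bubble diagram of the Ising ferromagnet whose couplings are $K$ times the covariance. If the ferromagnet reaches its own critical point $K_c$ before $K^2B(K)$ reaches $\alpha$, then $T_c=e(K_c)+\alpha/K_c$ instead. For all $T>T_c$ we find the free energy, the local states and the fluctuations. For all $T<T_c$ we prove that the overlap does not vanish.

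Plain moments cannot give this result, because even the first one may be infinite inside the ergodic region. We truncate them by means of a replica symmetric bound that holds for an arbitrary measure on the neurons. The bound leads to a random field Ising model, which the inequality of Ding, Song and Sun \cite{DSS} compares with the pure one. (That inequality was put to a related use in \cite{BD}.) For the converse, we show that a vanishing overlap forces the pattern matrix to be close to a spiked Gaussian matrix. Below $T_c$ the spike would create an eigenvalue that the pattern matrix does not have.

Section \ref{model} defines the model, and section \ref{ferro} the associated ferromagnet. The results are stated in section \ref{results}. Section \ref{rs} contains the replica symmetric bound. Sections \ref{moments} and \ref{lognormal} treat the ergodic region and its fluctuations, section \ref{converse} treats the lower temperatures, and section \ref{end} lists what remains open.

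\section{Definition of the model}\label{model}

The neurons $\sigma_i=\pm1$ sit on the torus $(\mathbb Z/L\mathbb Z)^d$, and $N=L^d$. Throughout the paper $c:\Zd\to[0,\infty)$ is an even, positive semidefinite function with
$$c(0)=1,\qquad |c|=\sum_i c(i)<\infty .$$
We assume that the support of $c$ generates $\Zd$, or else that $c=\delta_0$, which is the case of \cite{BG}. The patterns $\xi^1,\dots,\xi^p$ are independent centered Gaussian vectors with covariance $\Sigma_{ij}=\sum_{n\in\Zd}c(i-j+Ln)$, and $\alpha_N=p/N\to\alpha\in(0,\infty)$. For $\beta=1/T>0$ the partition function is
\be
Z=\sum_\sigma\exp\Big(\frac{\beta}{2N}\sum_{\mu=1}^p(\xi^\mu\cdot\sigma)^2\Big).
\ee
We keep the diagonal terms, which do not depend on $\sigma$. Thus $Z$ is the quantity called $\tilde Z$ in \cite{BG}.

Put $x=\Sigma^{1/2}\sigma$. We may write $\xi^\mu\cdot\sigma=(Wx)_\mu$, where $W$ is a $p\times N$ matrix of independent standard Gaussians. Linearizing the square gives
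\be\label{bip}
Z=\sum_\sigma\int e^{\,y\cdot Wx}\,d\gamma(y),\qquad \gamma=\mathcal N\big(0,\tfrac{\beta}{N}I_p\big).
\ee
We denote by $\omega$ the Boltzmann state on the pairs $(\sigma,y)$, by $\Omega$ its product over replicas, and we set $\langle\cdot\rangle=\E\Omega(\cdot)$. Under $\langle\cdot\rangle$,
\be\label{hidden}
y=\frac\beta N\,Wx+\sqrt{\frac\beta N}\,z,
\ee
with $z$ a standard Gaussian vector independent of $(W,\sigma)$. The order parameters are
\be
m_a=\frac1N\sum_i\sigma^a_i,\qquad q_{ab}=\frac{x^a\cdot x^b}N=\frac{\sigma^a\cdot\Sigma\sigma^b}{N},\qquad r_{ab}=y^a\cdot y^b,\qquad k=|y|^2 .
\ee
Note that $|q_{ab}|\le|c|$.

Constants $C$ do not depend on $N$. An event holds \emph{with overwhelming probability} if it fails with probability at most $e^{-\delta N}$, for some $\delta>0$ and all large $N$. An example is $\|W\|\le C\sqrt N$. We also write
$$\iota(t)=t-1-\ln t .$$

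\section{The role of the associated ferromagnet}\label{ferro}

For $K\ge0$ let $\mu_{N,K}(\sigma)=e^{K|x|^2/2}/Q_N(K)$. This is the Ising ferromagnet with couplings $K\Sigma_{ij}$, and its pressure is $P(K)=\lim N^{-1}\ln Q_N(K)$. Let $G_K(i)$ be the two point function of the model on $\Zd$ with couplings $Kc(i-j)$ and free boundary conditions. It is nondecreasing and left continuous in $K$. Define
\be
\chi(K)=\sum_iG_K(i),\qquad e(K)=(c*G_K)(0),\qquad B(K)=\sum_i(c*G_K)(i)^2,
\ee
and $K_c=\sup\{K:\chi(K)<\infty\}\in(0,\infty]$. If $G$ is the correlation matrix of $\mu_{N,K}$, the finite volume analogues are $e_N(K)=N^{-1}\tr\Sigma G$ and $B_N(K)=N^{-1}\tr(\Sigma G)^2$.

We use the FKG inequality and the following known facts. In the first two, $G_{ij}$ is the zero field two point function of an arbitrary finite ferromagnet.

\begin{itemize}
\item[(F1)] (Griffiths; Lebowitz \cite{Leb}.) At zero field, $0\le\mathrm{Cov}(\sigma_i\sigma_j,\sigma_l\sigma_m)\le G_{il}G_{jm}+G_{im}G_{jl}$. In particular $G_{ij}$ is nondecreasing in the couplings.
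\item[(F2)] (Ding, Song and Sun \cite{DSS}.) Add arbitrary external fields, of any signs and possibly infinite. The means of $\sigma_j$ given $\sigma_i=1$ and given $\sigma_i=-1$ differ by at most $2G_{ij}$. In particular $0\le\mathrm{Cov}(\sigma_i,\sigma_j)\le G_{ij}$.
\item[(F3)] (Sharpness \cite{ABF,DCT}.) For $K>K_c$ the spontaneous magnetization is positive, and $\chi(K)\to\infty$ as $K\uparrow K_c$ if $K_c<\infty$. For $K<K_c$ there is a unique Gibbs state $\mu_K$. If $K_N\to K<K_c$, then $\mu_{N,K_N}\to\mu_K$ locally, and the two point function converges in $\ell^1$.
\item[(F4)] (Raoufi \cite{Rao}.) Every translation invariant Gibbs state is a mixture of the plus and minus states.
\end{itemize}

The $\ell^1$ convergence in (F3) follows from the finite size criterion of \cite{DCT}. The criterion persists on large tori, and the Simon-Lieb inequality then dominates the two point function by a convergent geometric series of convolutions.

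Now set
\be\label{crit}
\alpha_*=\sup_{K<K_c}K^2B(K),\qquad K_\alpha=\sup\{K<K_c:K^2B(K)<\alpha\},\qquad \frac1{\beta_c}=e(K_\alpha)+\frac{\alpha}{K_\alpha}.
\ee
Since $B\ge1$, we have $K_\alpha\le\sqrt\alpha$. By (F3), $B$ is continuous below $K_c$. Hence $K_\alpha<K_c$ and $K_\alpha^2B(K_\alpha)=\alpha$ if $\alpha<\alpha_*$, while $K_\alpha=K_c$ otherwise.

\begin{proposition}\label{temp}
The function $e$ is continuously differentiable on $(0,K_c)$, with $0\le e'\le B$. The function $e(K)+\alpha/K$ is strictly decreasing on $(0,K_\alpha]$. For every $\beta\le\beta_c$ there is a unique $K=K(\beta)\in(0,K_\alpha]$ such that
\be\label{self}
\frac1\beta=e(K)+\frac\alpha K .
\ee
If $\beta<\beta_c$, there are also $K_N\to K$ which, for large $N$, solve
\be\label{selfN}
\frac1\beta=e_N(K_N)+\frac{\alpha_N}{K_N}.
\ee
\end{proposition}
\pf
We have $(\ln Q_N)'=Ne_N/2$, and by (F1)
\be\label{leb}
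0\le e_N'=\frac{\mathrm{Var}(|x|^2)}{2N}\le B_N .
\ee
By (F1), (F3) and dominated convergence, $e_N'$ converges locally uniformly on $(0,K_c)$. This gives the first claim. Then $e'-\alpha/K^2<0$ on $(0,K_\alpha)$, and the rest follows from the intermediate value theorem. $\Box$

\begin{lemma}\label{conc}
Let $K_N\to K<K_c$ and fix $n$. If a function $f$ of $n$ replicas changes by at most $1$ when one spin is flipped, then $\mu_{N,K_N}^{\otimes n}(|f-\bar f|>t)\le2e^{-t^2/CN}$, where $\bar f$ is its mean.
\end{lemma}
\pf
Reveal the spins one at a time. Given the earlier ones, the conditional laws for $\sigma_i=1$ and $\sigma_i=-1$ can be coupled monotonically. By (F2) and (F3), the expected number of disagreements is at most $\sum_jG_{ij}\le C$. So the martingale increments of $f$ are bounded, and Azuma's inequality applies. $\Box$

\section{The main results}\label{results}

Both theorems hold under the assumptions of section \ref{model}, with $\beta_c$ given by (\ref{crit}).

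\begin{theorem}\label{main}
(i) Let $\beta<\beta_c$ and $K=K(\beta)$. Then, almost surely and in mean,
\be\label{pressure}
\lim_{N\to\infty}\frac1N\ln Z=P(K)-\frac{Ke(K)}2-\frac\alpha2\ln\big(1-\beta e(K)\big).
\ee
Moreover $\langle q_{12}^2\rangle\to0$, and $\omega(f)\to\mu_K(f)$ in probability for every function $f$ of finitely many neurons.

(ii) For every $\beta>\beta_c$ we have $\liminf_{N\to\infty}\langle q_{12}^2\rangle>0$.

(iii) If $\alpha<\alpha_*$, then (i) holds also at $\beta=\beta_c$, and the transition is continuous:
$$\lim_{\beta\downarrow\beta_c}\limsup_{N\to\infty}\langle q_{12}^2\rangle=0 .$$
\end{theorem}

\begin{theorem}\label{fluct}
Let $\beta<\beta_c$, $K=K(\beta)$ and $\theta^2=K^2B(K)/\alpha<1$. With $K_N$ as in (\ref{selfN}) and $\bar e=e_N(K_N)$, put
\be\label{AN}
A_N=Q_N(K_N)\,e^{-NK_N\bar e/2}\,(1-\beta\bar e)^{-p/2}.
\ee
Then, in distribution,
\be
\ln\frac Z{A_N}\to-\frac12\ln\Big(1-\frac{K^2e'(K)}\alpha\Big)-\frac v2+\sqrt v\,g,\qquad v=-\frac12\ln(1-\theta^2),
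\ee
where $g$ is a standard Gaussian. Under $\langle\cdot\rangle$, the variables $\sqrt N m_1$ and $\sqrt Nq_{12}$ converge in distribution to independent centered Gaussians, with respective variances
\be
\chi_F=\chi(K),\qquad \chi_{SG}=\frac{B(K)}{1-\theta^2}.
\ee
\end{theorem}

We call $\chi_F$ and $\chi_{SG}$ the magnetic and the spin glass susceptibility. They show how the ergodic region ends.

\begin{corollary}
Let $\beta\uparrow\beta_c$. If $\alpha<\alpha_*$, then $\chi_{SG}\to\infty$ and $\chi_F$ stays bounded. If $\alpha>\alpha_*$, then $\chi_F\to\infty$ and $\chi_{SG}$ stays bounded. For the nearest neighbor covariance $c(i)=\delta_0(i)+\kappa\mathbf 1_{\{|i|=1\}}$, with $0<\kappa\le1/(2d)$, we have $\alpha_*=\infty$ if and only if $d\le4$.
\end{corollary}
\pf
If $\alpha<\alpha_*$, then $K(\beta)\uparrow K_\alpha<K_c$ and $\theta\uparrow1$. If $\alpha>\alpha_*$, then $K(\beta)\uparrow K_c$ and $\theta^2\le\alpha_*/\alpha$. This gives the first two claims.

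Consider now nearest neighbors. In $d=1$ we have $K_c=\infty$, so $\alpha_*=\infty$. In $d=2,3,4$ the sum $\sum_iG_{K_c}(i)^2$ diverges \cite[(1.7) and Theorem 1.8]{DCP}, and $B(K)\ge\sum_iG_K(i)^2$. In $d\ge5$ the infrared bound \cite{FSS} reads $K\hat G_K\le(\hat c(0)-\hat c)^{-1}$. Hence $\alpha_*$ is at most the average of $\hat c^2/(\hat c(0)-\hat c)^2$ over $[-\pi,\pi]^d$, which is finite. $\Box$

\begin{remark}
For $c=\delta_0$ we have $e=B=1$, $\beta_c=1/(1+\sqrt\alpha)$, $A_N=\E Z$ and $\theta=\sqrt\alpha\beta/(1-\beta)$, in agreement with \cite{BG}. For every other $c$ we have $e>1$, so $\beta_c<1/(1+\sqrt\alpha)$. For nearest neighbors in $d=1$ the line is elementary: with $t=\tanh\kappa K$,
$$e=1+2\kappa t,\qquad B=(1+2\kappa t)^2+\frac{2(t+\kappa+\kappa t^2)^2}{1-t^2}.$$
\end{remark}

\begin{remark}
The constant configuration has $q_{11}=|c|$, so $\E Z=\infty$ whenever $\beta\ge1/|c|$. On the other hand $\beta_c\to1$ as $\alpha\to0$. Thus, for $c\neq\delta_0$ and small load, the theorems cover temperatures at which every positive integer moment of $Z$ is infinite.
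\end{remark}

\section{A replica symmetric bound}\label{rs}

The next lemma replaces the variables $y$ by a random external field. It is an analogue of Guerra's bound \cite{Gue}. The remainder of the interpolation has no pointwise sign here, and we follow Mourrat's idea \cite{Mou} of getting the sign from Panchenko's synchronization \cite{Pan}.

Let $\tau_k$ be the uniform probability on the sphere $|y|^2=k$ of $\R^n$, with $n/N\to\alpha$. In this section $W$ is $n\times N$, and $g\in\R^N$, $g'\in\R^n$ are standard Gaussian vectors.

\begin{lemma}\label{RS}
Fix $C>1$. Uniformly over finitely supported positive measures $\nu$ on $\{x\in\R^N:|x|^2\le CN\}$, over $0<k\le C$ and over $0\le s\le(1-1/C)k$,
\be
\E\ln\iint e^{\,y\cdot Wx-k|x|^2/2}\,d\nu\,d\tau_k\le\E\ln\int e^{\sqrt s\,g\cdot x-s|x|^2/2}\,d\nu+\frac n2\,\iota\Big(\frac k{k-s}\Big)+o(N).
\ee
\end{lemma}
\pf
Round $|x|$ to a multiple of $1/N$. This changes both sides by $O(1)$ and leaves polynomially many spheres. By Gaussian concentration, the left side exceeds the largest contribution of a single sphere by $O(\sqrt{N\ln N})$ at most. So we may assume that $\nu$ is a probability on one sphere of positive radius.

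Put $t_0=k|x|^2/N$ and $\lambda=s/k$, and let $\hat x,\hat y$ be the unit vectors along $x,y$. For $t,a,b\ge0$ define
$$
f_N(t,a,b)=\frac1N\E\ln\iint\exp\big(\sqrt{Nt}\,\hat y\cdot W\hat x+\sqrt{Na}\,g\cdot\hat x+\sqrt{Nb}\,g'\cdot\hat y\big)\,d\nu\,d\tau_k-\frac{t+a+b}2 .
$$
Write $Q=\hat x^1\cdot\hat x^2$ and $R=\hat y^1\cdot\hat y^2$. Integration by parts gives
\be\label{grad}
-2\nabla f_N=\big(\langle QR\rangle,\langle Q\rangle,\langle R\rangle\big),
\ee
with averages taken in this system, and $\langle Q\rangle=\E|\omega(\hat x)|^2\in[0,1]$.

It suffices to prove the bound along any subsequence on which $t_0$ and $\lambda$ converge and $f_N$ converges locally uniformly, to $f$ say. The functions $f_N+(t+a+b)/2$ are convex in $(\sqrt t,\sqrt a,\sqrt b)$, and so is their limit.

We use synchronization in the following form \cite[sections 3 and 4]{Pan}; see also \cite[section 5]{Mou}. Consider Gaussian Hamiltonians of variance $O(N)$ on a product of two unit spheres, with any reference measures. One can add independent Gaussian Hamiltonians of variance $o(N)$ so that, along a subsequence, $(Q,R)$ converges in law to a pair of nondecreasing functions of $Q+R$. In particular, the limiting covariance of $Q$ and $R$ is nonnegative.

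Apply this at a point of $(0,\infty)^3$ where $f$ is differentiable. The perturbation changes neither $f$ nor the form of (\ref{grad}), and by convexity the gradients converge. Writing $-2\nabla f=(D_0,D_1,D_2)$, we obtain
\be\label{HJ}
D_0\ge D_1D_2,\qquad 0\le D_1\le1 .
\ee
At an arbitrary point of $(0,\infty)^3$, take a limit of such triples from nearby points of differentiability. It satisfies (\ref{HJ}), and by convexity it bounds the directional derivatives of $f$ from below. In the direction $(-1,\lambda,D_1)$ the derivative is therefore at least
$$\tfrac12(D_0-\lambda D_1-D_1D_2)\ge-\tfrac12\lambda D_1 .$$

For $\delta>0$ and $0\le t\le t_0$ consider the continuous function
$$\Psi(t)=\max_{0\le b\le t}\Big[f(t_0-t,\delta+\lambda t,\delta+b)+\frac{\lambda b}2\Big].$$
Moving from a maximizer in the above direction, we see that the lower right derivative of $\Psi$ is nonnegative on $[0,t_0)$. So $\Psi(0)\le\Psi(t_0)$, and letting $\delta\to0$,
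\be\label{hopf}
f(t_0,0,0)\le\max_{0\le b\le t_0}\Big[f(0,\lambda t_0,b)+\frac{\lambda b}2\Big].
\ee

At $t=0$ the integral factorizes, and its $x$ part is the first term in the claimed bound. For the $y$ part we use, for $h\in\R^n$,
\be\label{sph}
\ln\int e^{h\cdot\hat y}d\tau_k\le\frac{(1-\lambda)|h|^2}{2n}+\frac n2\,\iota\Big(\frac1{1-\lambda}\Big)+\ln\frac1{1-\lambda}.
\ee
Indeed, the coefficients of $|h|^{2j}$ in the integral and in $e^{(1-\lambda)|h|^2/2n}$ have ratio $\prod_{0\le l<j}[(1-\lambda)(1+2l/n)]^{-1}$. Comparing a sum with an integral bounds the logarithm of this ratio by the last two terms of (\ref{sph}).

With $h=\sqrt{Nb}\,g'$, the terms of (\ref{hopf}) that contain $b$ add up to $(1-\lambda)b/2-b/2+\lambda b/2=0$. The lemma follows. $\Box$

\section{Truncated moments of the normalized partition function}\label{moments}

Here we prove parts (i) and (iii) of Theorem \ref{main}. In both cases $K=K(\beta)$ satisfies
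\be\label{hyp}
K<K_c,\qquad K^2B(K)\le\alpha .
\ee
Take $K_N$ from (\ref{selfN}) if $\beta<\beta_c$, and $K_N=K$ if $\beta=\beta_c$. Put $\bar e=1/\beta-\alpha_N/K_N$, so that $\bar e=e_N(K_N)+o(1)$, and define $A_N$ by (\ref{AN}). Then $N^{-1}\ln A_N$ tends to the right side of (\ref{pressure}).

Let $\mu=\mu_{N,K_N}$ and $\pi=\mu\otimes\mathcal N(0,\frac{K_N}pI_p)$. Changing the reference measure in (\ref{bip}) gives the exact identity
\be\label{identity}
\frac Z{A_N}=\int wU\,d\pi,\qquad w=e^{\,y\cdot Wx-k|x|^2/2},\qquad U=e^{(k-K_N)(|x|^2-N\bar e)/2}.
\ee
We have $\E w=1$ and, for two replicas, $\E w_1w_2=e^{Nq_{12}r_{12}}$. Weighting the law of $W$ by $w$ amounts to replacing $W$ by $W+yx^T$. Under $\pi$, the variable $k$ has large deviations with speed $N$ and rate $\frac\alpha2\iota(k/K)$.

We first show that $k$ stays close to $K$.

\begin{proposition}\label{radius}
For every $\epsilon>0$ there is $\delta>0$ such that, with overwhelming probability, the region $|k-K_N|>\epsilon$ contributes at most $e^{-\delta N}$ to (\ref{identity}).
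\end{proposition}
\pf
If $\|W\|\le C\sqrt N$, then $y\cdot Wx\le CN\sqrt k$. So by (\ref{bip}) the region $k>C_0$ is negligible for a large constant $C_0$.

Let $k=K_N(1-t)$ with $0<t<1$. By (\ref{leb}) and the monotonicity of $B_N$,
$$\frac1N\ln\int U\,d\mu\le\frac{K^2B(K)t^2}4+o(1).$$
Also $\iota(1-t)\ge t^2/2+t^3/3$. By (\ref{hyp}), the expected contribution of such $k$ has exponential rate at most $-\alpha t^3/6$. Markov's inequality then handles the region $k<K_N-\epsilon$.

Let now $k=K_N+s$ with $\epsilon\le s\le C_0$. Lemma \ref{RS} with $d\nu=U\,d\mu$ gives
\be\label{upper}
\E\ln\iint wU\,d\mu\,d\tau_k\le\phi(s)-\frac{Ns\bar e}2+\frac p2\,\iota(k/K_N)+o(N),\qquad \phi(s)=\E\ln\int e^{\sqrt s\,g\cdot x}d\mu .
\ee
Let $\bar\sigma_i$ and $\Gamma$ be the means and the covariance matrix of the spins under $\mu$ in the field $h=\sqrt s\,\Sigma^{1/2}g$. Since $\Sigma_{ij}\ge0$ and $\Sigma_{ii}\ge1$, (F2) yields
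$$2\phi'(s)=\E\,\tr\Sigma\Gamma\le Ne_N(K_N)-\sum_i\E\bar\sigma_i^2 .$$
Integration by parts also gives $\E\bar\sigma_ih_i=s\E(\Sigma\Gamma)_{ii}\ge s\Sigma_{ii}(1-\E\bar\sigma_i^2)$. By the Cauchy-Schwarz inequality, $\E\bar\sigma_i^2\ge s(1-\E\bar\sigma_i^2)^2$, and hence $\E\bar\sigma_i^2\ge\min(1/2,s/4)$.

So the first two terms on the right of (\ref{upper}) add up to at most $-\delta N$, for some $\delta>0$ and all $s\in[\epsilon,C_0]$. The third term is cancelled by the large deviation cost of $k$.

Finally, the logarithm in (\ref{upper}) is $C\sqrt N$-Lipschitz in $W$, and it is $CN$-Lipschitz in $k$ when $\|W\|\le C\sqrt N$. Gaussian concentration on a grid of mesh $1/N$ completes the proof. $\Box$

\medskip
For $0<\epsilon\le\eta$ define
$$u=U\,\mathbf 1_{\{|k-K_N|\le\epsilon\}},\qquad Y=\int wu\,d\pi,\qquad \mathcal R(y^*)=\int\mathbf 1_{\{|y\cdot y^*|>\eta\}}\,wu\,d\pi .$$
Note that $u\le e^{C\epsilon N}$. We next bound the weight of the configurations that overlap with a planted one. This strategy comes from the work on spiked matrices with product priors \cite{EKJ,EJ}.

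\begin{proposition}\label{planted}
For every $\eta>0$ there is $b>0$ such that the following holds for every sufficiently small $\epsilon$ and all large $N$. Let $\big||y^*|^2-K_N\big|\le\epsilon$, let $\sigma^*$ have law $\mu$, and replace $W$ by $W+y^*x^{*T}$. Then $\mathcal R(y^*)\le e^{-bN}$ with probability at least $1-e^{-bN}$.
\end{proposition}
\pf
When $\|W\|\le C\sqrt N$, we can rescale $y$ and $y^*$ to squared norm $K_N$ and replace $u$ by $1$, at the price of a factor $e^{C\epsilon N}$. So it suffices to treat the rescaled problem, which does not involve $\epsilon$.

Write $y=ty^*+y'$ with $y'\perp y^*$. Only $|t|\ge\eta/(2K)$ contributes. The density of $t$ is at most $C\sqrt p\,(1-t^2)^{(p-3)/2}$. Given $t$, the vector $y'$ is uniform on a sphere of $\R^{p-1}$ with squared radius $k'=K_N(1-t^2)$. After the replacement of $W$,
$$
\ln w=\Big(t\,y^*\cdot Wx+K_Nt\,x^*\cdot x-\frac{K_Nt^2|x|^2}2\Big)+\Big(y'\cdot Wx-\frac{k'|x|^2}2\Big).
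$$
The two brackets involve independent parts of $W$. Condition on the first, absorb it in $\nu$, and apply Lemma \ref{RS} to the second with $s=K_N(|t|-t^2)$. Then $k'/(k'-s)=1+|t|$, and the two Gaussian fields combine into one of variance $K_N|t|$. Since $\mu$ is even, we get
\be\label{FP}
\E\ln\iint w\,d\mu\,d\tau_{k'}\le\psi(K_N|t|)+\frac p2\,\iota(1+|t|)+o(N),
\ee
where $\E$ includes the average over $\sigma^*$ and
$$\psi(s)=\E\ln\int e^{\sqrt s\,g\cdot x+s\,x^*\cdot x-s|x|^2/2}\,d\mu .$$

The integrand defines the posterior law of $\sigma^*$ given $\sqrt s\,x^*+g$. Let $\Gamma$ be the posterior covariance of the spins. The standard identities for the Gaussian channel \cite{PP} give
$$\psi(0)=\psi'(0)=0,\qquad \psi''(s)=\tfrac12\E\,\tr(\Sigma\Gamma)^2 .$$
The posterior is an Ising model in a field with couplings $(K_N-s)\Sigma_{ij}$. We only need $s=K_N|t|\le K_N$, so it is ferromagnetic. By (F2) and (F1), $0\le\Gamma_{ij}\le G_{ij}$, where $G$ is the correlation matrix of $\mu$. Therefore $\psi(s)\le NB_N(K_N)s^2/4$.

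Add the logarithm of the density of $t$ to (\ref{FP}). The resulting exponential rate is at most
$$
\frac{K^2B(K)t^2}4+\frac\alpha2\big(|t|+\ln(1-|t|)\big)\le-\frac{\alpha|t|^3}6,
$$
by (\ref{hyp}). The logarithm in (\ref{FP}) concentrates in $W$ by Gaussian concentration, and in $\sigma^*$ by Lemma \ref{conc}. A grid of mesh $1/N$ in $\arccos t$ completes the proof. $\Box$

\medskip
Given $\eta$, we now fix $\epsilon$ so small that also $u\le e^{bN/8}$, and we put
$$Y'=\int wu\,\mathbf 1_{\{\mathcal R(y)\le e^{-bN}\}}\,d\pi .$$
Proposition \ref{planted} bounds the mean of $Y-Y'$. For the second moment we split the pairs of replicas according to the size of $r_{12}$. We obtain
\be\label{two}
\E(Y-Y')\le e^{-bN/2},\qquad \E Y'^2\le\int_{|r_{12}|\le\eta}u_1u_2\,e^{Nq_{12}r_{12}}\,d\pi^{\otimes2}+e^{-bN}\E Y .
\ee

\medskip
\noindent\textbf{Proof of Theorem \ref{main}, (i) and (iii)}\newline
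By Jensen's inequality $\E Y\ge e^{-o(N)}$, and clearly $\E Y\le e^{C\eta N}$. By (\ref{two}), $\E Y'^2\le e^{C\eta N}$. Here $C$ does not depend on $\eta$. The Paley-Zygmund inequality shows that $Y\ge e^{-o(N)}$ with probability at least $e^{-C\eta N}$.

Since $\ln Y$ is $C\sqrt N$-Lipschitz in $W$, it follows that $|\ln Y|\le C\sqrt\eta\,N$ with overwhelming probability. Now $\eta$ is arbitrary, so Proposition \ref{radius} gives
\be\label{logZ}
|\ln(Z/A_N)|\le\delta N\quad\text{with overwhelming probability, for every }\delta>0 .
\ee
This proves (\ref{pressure}) almost surely. It holds in mean because $0\le\ln Z\le N\ln2+C\|W\|^2$.

In $Y^2$, the pairs with $|r_{12}|>\eta$ have weight at most $(Y-Y'+e^{-bN})Y$. By (\ref{two}), (\ref{logZ}) and Proposition \ref{radius}, there is $\delta>0$ such that
\be\label{small}
\Omega\big(|r_{12}|>\eta\ \text{ or }\ \max_a|k_a-K_N|>\epsilon\big)\le e^{-\delta N}
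\ee
with overwhelming probability.

Let $\mathcal B$ be a set of pairs $(\sigma^1,\sigma^2)$ with $\mu^{\otimes2}(\mathcal B)\le e^{-\delta'N}$. Outside the event in (\ref{small}), its expected weight is at most $e^{C\eta N-\delta'N}$. Choosing $\eta$ small, we conclude that $\Omega(\mathcal B)$ is exponentially small with overwhelming probability.

By Lemma \ref{conc}, this applies to $\mathcal B=\{|q_{12}|>t\}$ for every $t>0$, so $\langle q_{12}^2\rangle\to0$. It also applies to the deviations of the spatial averages of $f(\sigma^1)$ and of $f(\sigma^1)f(\sigma^2)$. By translation invariance, $\E\omega(f)\to\mu_K(f)$ and $\E\omega(f)^2\to\mu_K(f)^2$. This proves (i), also at $\beta_c$ when $\alpha<\alpha_*$.

Finally, when $\|W\|\le C\sqrt N$, passing from $\beta_c$ to $\beta$ multiplies $\Omega(|q_{12}|>t)$ by at most $e^{C|\beta-\beta_c|N}$. This probability therefore stays exponentially small for $\beta$ near $\beta_c$, which proves (iii). $\Box$

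\section{Log-normal limit and fluctuations of the overlap}\label{lognormal}

Let $\beta<\beta_c$, so that $\theta<1$ and $\bar e=e_N(K_N)$. We begin with the behavior of the order parameters under $\pi$.

\begin{lemma}\label{clt}
(a) Under $\pi^{\otimes n}$ the variables
$$\sqrt Nm_a,\quad\sqrt N(q_{aa}-\bar e),\quad\sqrt Nq_{ab},\quad\sqrt N(k_a-K_N),\quad\sqrt Nr_{ab}\qquad(a<b)$$
have bounded moments of every order. They converge jointly to independent centered Gaussians with variances $\chi$, $2e'$, $B$, $2K^2/\alpha$ and $K^2/\alpha$, all evaluated at $K$.

(b) If $\eta$ is small, then for some $\delta>0$ the functions $u$ and $u_1u_2e^{Nq_{12}r_{12}}\mathbf 1_{\{|r_{12}|\le\eta\}}$ are bounded in $L^{1+\delta}(\pi)$ and $L^{1+\delta}(\pi^{\otimes2})$, uniformly in $N$.
\end{lemma}
\pf
(a) For the variables built from $y$ this is the classical central limit theorem. For the spins, the moment bounds follow from Lemma \ref{conc}. The variances converge by (F3) and (\ref{leb}). The covariances vanish by independence or by flipping one replica.

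Joint normality is Newman's argument \cite{New}, which we recall for the torus. Let $\ell_i(f)$ be the largest change of $f$ under a flip of spin $i$. The FKG inequality gives
$$|\mathrm{Cov}(f,f')|\le\sum_{ij}\ell_i(f)\ell_j(f')G_{ij}.$$
Truncate $c$ to a finite range, cut the torus into cubes of a large fixed side, and discard the terms not contained in one cube. By this inequality and (F3), the centered variables change little in $L^2$. For the same reason, their characteristic function is close to the product over the cubes. Both errors are small uniformly in large $N$, and the product has a Gaussian limit.

(b) Let $J$ be the $2\times2$ matrix $J_{ab}=y^a\cdot y^b-K_N\delta_{ab}$, and let $|J|$ be its Frobenius norm. Where the second function does not vanish, we have $|J_{ab}|\le\eta$ and the function equals $e^H$, with
$$H=\frac12\sum_{a,b}J_{ab}\,(x^a\cdot x^b-N\bar e\,\delta_{ab}).$$
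Flipping one replica, we may assume that $J_{12}\ge0$.

For $0\le t\le2$, the measure $\mu^{\otimes2}$ tilted by $e^{tH}$ is a ferromagnet. Its couplings are at most those of $(K_NI_2+2\eta E)\otimes\Sigma$, where $E$ is the $2\times2$ matrix of ones. Let $\mathcal G_\eta$ be the correlation matrix for these larger couplings. By (F1), we have entrywise
$$0\le\partial_\eta\mathcal G_\eta\le2\,\mathcal G_\eta(E\otimes\Sigma)\mathcal G_\eta .$$
So the row sums of $\mathcal G_\eta-\mathcal G_0$ are at most $C\eta$ for small $\eta$, and $\mathcal G_0=I_2\otimes G$.

Using (F1) again, the tilted variance of $H$ is at most $\frac N2(B_N+C\eta)|J|^2$. Since $H$ is centered under $\mu^{\otimes2}$,
$$\ln\int e^{(1+\delta)H}d\mu^{\otimes2}\le\frac N4(1+\delta)^2(B_N+C\eta)|J|^2 .$$
On the same region, the Wishart density of $J$ is at most $Cp^{3/2}\exp\big(-(1-C\eta)p|J|^2/4K_N^2\big)$. As $K^2B(K)<\alpha$, the integral over $J$ is bounded for small $\eta$ and $\delta$. The same argument with one replica treats $u$. $\Box$

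\medskip
\noindent\textbf{Proof of Theorem \ref{fluct}}\newline
Fix $\eta$ as in Lemma \ref{clt}. The moments of $Y$ need not converge, but those of its Hermite components do. These components play the role of the graph expansion in \cite{ALR}. Define
$$Y(t)=\int e^{\,t\,y\cdot Wx-t^2k|x|^2/2}\,u\,d\pi=\sum_{j\ge0}t^jY_j .$$
Thus $Y_j$ is the projection of $Y$ on the Hermite polynomials of degree $j$ in $W$. We have
\be\label{formal}
\E\prod_{a=1}^nY(t_a)=\int\prod_au_a\,\exp\Big(N\sum_{a<b}t_at_b\,q_{ab}r_{ab}\Big)\,d\pi^{\otimes n}.
\ee
Recall that $\E e^{sgg'}=(1-s^2)^{-1/2}$ for independent standard Gaussians and $|s|<1$. By Lemma \ref{clt}, the constant $Y_0$ tends to $X_0=(1-K^2e'/\alpha)^{-1/2}$. By the same lemma, each Taylor coefficient of (\ref{formal}) converges to the corresponding coefficient of
$$X_0^n\prod_{a<b}(1-\theta^2t_a^2t_b^2)^{-1/2}=\E\prod_aX(t_a),$$
where, with independent standard Gaussians $g_l$,
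$$X(t)=X_0\exp\sum_{l\ge1}\Big(\frac{(\theta t^2)^l}{\sqrt{2l}}\,g_l-\frac{(\theta t^2)^{2l}}{4l}\Big)=\sum_{j\ge0}t^jX_j .$$

So all joint moments of the $Y_j$ converge to those of the $X_j$. The coefficients of the formal series $\ln(Y(t)/Y_0)$ are polynomials in the $Y_j/Y_0$. Their moments converge to those of a Gaussian family, and hence they converge in distribution. Exponentiating, we find that for each $D$
$$Y^{(D)}=\sum_{j\le D}Y_j\ \to\ X^{(D)}=\sum_{j\le D}X_j\qquad\text{in distribution}.$$

We now compare $Y^{(D)}$ with $Y'$. After the shift $W\to W+yx^T$, with $|k-K_N|\le\epsilon$, the $L^2$ norm of $Y^{(D)}$ is at most $(CN)^De^{bN/8}$. Proposition \ref{planted} and the Cauchy-Schwarz inequality then give $\E(Y-Y')Y^{(D)}\to0$. Since $\E YY^{(D)}=\E(Y^{(D)})^2$, (\ref{two}) and Lemma \ref{clt} yield
$$\limsup_{N\to\infty}\E(Y'-Y^{(D)})^2\le\E X(1)^2-\E(X^{(D)})^2 .$$
The right side tends to zero as $D\to\infty$. Also $Z/A_N-Y'\to0$ in probability. Therefore $Z/A_N\to X(1)$ in distribution, which is the first claim.

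For the second claim, let $\varphi\ge0$ be a continuous, compactly supported function of $\sqrt N(m_1,q_{12},r_{12})$. Let $(\mathsf m,\mathsf q,\mathsf r)$ be the Gaussian limit of this vector in Lemma \ref{clt}, and put
$$\bar\varphi=\frac{\E\,\varphi(\mathsf m,\mathsf q,\mathsf r)e^{\mathsf{qr}}}{\E\,e^{\mathsf{qr}}},\qquad V=\int\varphi\,w_1w_2u_1u_2\,d\pi^{\otimes2}.$$
Repeat (\ref{formal}) with two additional replicas at $t=1$, weighted by $\varphi$. Their mutual factor $e^{Nq_{12}r_{12}}$ is bounded on the support of $\varphi$. So the coefficients of $\E V\prod_aY(t_a)$ converge to those of $\bar\varphi\,\E X(1)^2\prod_aX(t_a)$.

The weight $X(1)^2$ only shifts the $g_l$, so the method of moments applies as before. For bounded continuous $f$ it gives
$$\E Vf(Y^{(D)})\to\bar\varphi\,\E X(1)^2f(X^{(D)}).$$
Take $f(s)=\max(s-\delta,\delta)^{-2}$, and note that $s^2f(s)\le4$ for $s\ge0$. By (\ref{small}),
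$$\langle\varphi\rangle\le\E Vf(Y^{(D)})+\|\varphi\|_\infty\,\mathbb P\big(Z/A_N<\max(Y^{(D)}-\delta,\delta)\big)+o(1).$$
Let $N\to\infty$, then $D\to\infty$, then $\delta\to0$. We get $\limsup\langle\varphi\rangle\le\bar\varphi$.

The vector is tight under $\langle\cdot\rangle$, by (\ref{small}), Lemma \ref{clt} and the tightness of $A_N/Z$. Each limit law is thus a probability dominated by the probability $\varphi\mapsto\bar\varphi$, and so the two coincide. Under this tilted Gaussian law, $\mathsf m$ is independent of $\mathsf q$, and their variances are $\chi$ and $B/(1-\theta^2)$. $\Box$

\section{Loss of ergodicity beyond the critical line}\label{converse}

It remains to prove part (ii) of Theorem \ref{main}. Let $\beta>0$ be arbitrary, and suppose that $\langle q_{12}^2\rangle\to0$ along a subsequence. We show that $\beta\le\beta_c$. All probabilities in this section refer to the joint law of $W$ and the replicas.

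By (\ref{hidden}), all exponential moments of $|y|$ are bounded in $N$. For any symmetric matrix $M$ depending on $W$ we have
$$\Omega\big((x^1\cdot Mx^2)^2\big)\le\|M\|^2N^2\,\Omega(q_{12}^2).$$
Taking $M=W^TW$ and using (\ref{hidden}), we see that $r_{12}\to0$ in probability.

Extend $\sigma$ periodically, and let $\rho_N=N^{-1}\sum_i\delta_{\sigma(i+\cdot)}$ be its empirical field. Along a further subsequence, $(k,\rho_N)$ converges in law to a pair $(k,\rho)$. Here $\rho$ is a random translation invariant probability on $\{-1,1\}^{\Zd}$. We identify this pair in three steps.

\begin{lemma}\label{spike}
On an enlarged probability space we can write $W=W_0+yx^T+\Delta$, where $W_0$ is a standard Gaussian matrix independent of $(\sigma,y)$ and $\E\,\tr\Delta\Delta^T=o(N)$. Moreover, the limit satisfies almost surely $k>0$ and
\be\label{selfrho}
\frac1\beta=\sum_ic(i)\rho(\sigma_0\sigma_i)+\frac\alpha k .
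\ee
\end{lemma}
\pf
Given $(\sigma,y)$, the law of $W$ has density proportional to $1/Z(W)$ with respect to the standard Gaussian centered at $yx^T$. Since $\nabla\ln Z=\omega(yx^T)$, its relative Fisher information has mean
$$\E|\nabla\ln Z|^2=N\langle q_{12}r_{12}\rangle=o(N).$$
By the Gaussian logarithmic Sobolev and transport inequalities \cite{Gro,Tal}, the squared quadratic Wasserstein distance is at most the relative Fisher information. This gives the coupling.

The coupling implies $y\cdot Wx/N=kq_{11}+o(1)$ in probability. On the other hand, (\ref{hidden}) implies $y\cdot Wx/N=k/\beta-\alpha+o(1)$. Since $q_{11}=\sum_ic(i)\rho_N(\sigma_0\sigma_i)\ge0$, we get $k\ge\alpha\beta$ in the limit, and (\ref{selfrho}). $\Box$

\begin{lemma}\label{dlr}
Almost surely, $\rho$ is a Gibbs state for the couplings $kc(i-j)$.
\end{lemma}
\pf
The density of $(\sigma,y)$ with respect to the counting measure times $\gamma$ is $e^{k|x|^2/2}\,\E[1/Z(W_0+yx^T)]$. Flip the spin $i$, and call $\tilde\sigma,\tilde x$ the results. The density gets multiplied by
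$$\exp\Big(-2k\sigma_i\sum_{j\ne i}\Sigma_{ij}\sigma_j\Big)\ \E\Big[\frac{Z(W)}{Z(W+y(\tilde x-x)^T)}\,\Big|\,\sigma,y\Big].$$
The inverse of the ratio inside the bracket is the $\omega$-average, over a second replica $(\sigma',y')$, of $\exp\big((y\cdot y')\,(\tilde x-x)\cdot x'\big)$. Here $|(\tilde x-x)\cdot x'|\le2|c|$.

So the ratio and its inverse are both at most $\omega(e^{2|c||y\cdot y'|})$. This quantity tends to $1$ in $L^1$, because $r_{12}\to0$ and, by (\ref{hidden}), each exponential moment of $k$ is bounded for large $N$. Hence, for bounded $F$ vanishing at large $k$,
$$\langle F(\tilde\sigma,y)\rangle=\Big\langle F(\sigma,y)\exp\Big(-2k\sigma_i\sum_{j\ne i}\Sigma_{ij}\sigma_j\Big)\Big\rangle+o(1),$$
uniformly in $i$.

Take $F=f(\sigma(i+\cdot))\,\Phi(k,\rho_N)$, with $f$ local and $\Phi$ continuous of compact support, and average over $i$. One flip changes $\Phi$ by $o(1)$. Since $\Phi$ is arbitrary, $\rho$ almost surely satisfies the single site Dobrushin-Lanford-Ruelle equations, which characterize Gibbs states. $\Box$

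\medskip
The last step rests on the mechanism of Baik, Ben Arous and P\'ech\'e \cite{BBP}: a spike that is too strong produces an outlying eigenvalue. Let $S$ be the spectral measure of the function $i\mapsto\rho(\sigma_0\sigma_i)$. Norms and densities below refer to the normalized Lebesgue measure on $[-\pi,\pi]^d$.

\begin{lemma}\label{stab}
Almost surely, the measure $\hat c\,S$ has a density whose $L^2$ norm is at most $\sqrt\alpha/k$.
\end{lemma}
\pf
Let $\hat t$ be an even, strictly positive trigonometric polynomial with $\|\hat t\|_2^2<\alpha$. Let $T$ be the convolution matrix on the torus with symbol $\hat t$, and put $M=T(I+T)^{-1}$. For $s>0$ up to slightly more than $1$, define
$$T_s=(M^{-1}-s)^{-1},\qquad\zeta(s)=\frac\alpha s+\lim_{N\to\infty}\frac{\tr T_s}N .$$
Then $T_1=T$. Moreover $s^2\zeta'(s)=-\alpha+\lim s^2\tr T_s^2/N$ is negative on $(0,1]$.

The largest eigenvalue of $WMW^T/N$ is
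$$\lambda(W)=\sup_{|v|=1,\ h\in\R^N}\Big[\frac{2\,v\cdot Wh}{\sqrt N}-h\cdot M^{-1}h\Big].$$
By the Sudakov-Fernique inequality, its mean does not decrease if $v\cdot Wh$ is replaced by $|h|\,g'\cdot v+g\cdot h$. Using $2|h||g'|/\sqrt N\le s|h|^2+|g'|^2/(sN)$, we get $\E\lambda(W)\le\zeta(s)+o(1)$. Take $s$ slightly larger than $1$. By Gaussian concentration there is $\delta>0$ such that
\be\label{edge}
\lambda(W)\le\zeta(1)-\delta\quad\text{with probability tending to one.}
\ee

We also need the anisotropic Marchenko-Pastur law \cite{BMP,KY}. In our notation it states that, for small $s>0$ and any deterministic unit vectors $h$,
\be\label{MP}
h\cdot\Big(M^{-1}-\frac{W^TW}{N\zeta(s)}\Big)^{-1}h-h\cdot T_sh\to0\quad\text{in probability.}
\ee
On the event (\ref{edge}), the left side is analytic and bounded near every compact subinterval of $(0,1]$. By Vitali's theorem, (\ref{MP}) extends to $s=1$. Both (\ref{edge}) and (\ref{MP}) hold equally for a matrix with $p-1$ rows.

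By Lemma \ref{spike} and (\ref{edge}), $\lambda(W_0+yx^T)<\zeta(1)$ with probability tending to one. Condition on $(\sigma,y)$ and rotate $y$ onto the first axis. The first row of $W_0+yx^T$ becomes $h=g+\sqrt k\,x$, and the other rows form an independent standard Gaussian matrix $W_1$. The eigenvalue bound says that $M^{-1}-(W_1^TW_1+hh^T)/(N\zeta(1))$ is positive definite. Hence
$$h\cdot\Big(M^{-1}-\frac{W_1^TW_1}{N\zeta(1)}\Big)^{-1}h<N\zeta(1).$$

By (\ref{MP}), the left side is $\tr T+k\,x\cdot Tx+o(N)$, while the right side is $\tr T+\alpha N+o(N)$. In the limit we obtain, almost surely,
$$k\int\hat t\,\hat c\,dS\le\alpha .$$
Use a countable dense family of polynomials $\hat t$, and recall that $S$ is even. It follows that $k\int\hat t\,\hat c\,dS\le\sqrt\alpha\,\|\hat t\|_2$ for every continuous $\hat t\ge0$. The claim follows by duality. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}, (ii)}\newline
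By Lemma \ref{dlr} and (F4), $\rho$ is a mixture of the plus and minus states at coupling $k$. So $\rho(\sigma_0\sigma_i)$ is at least the square of the spontaneous magnetization, for every $i$. Since $\hat c(0)>0$, Lemma \ref{stab} shows that $S$ has no atom at the origin. The spontaneous magnetization therefore vanishes.

Consequently $k\le K_c$, the Gibbs state is unique, and $\rho(\sigma_0\sigma_i)=G_k(i)$. By Parseval's identity, Lemma \ref{stab} now reads $k^2B(k)\le\alpha$, so that $k\le K_\alpha$. By (\ref{selfrho}) and Proposition \ref{temp},
$$\frac1\beta=e(k)+\frac\alpha k\ge e(K_\alpha)+\frac{\alpha}{K_\alpha}=\frac1{\beta_c}.$$
Thus, for $\beta>\beta_c$, no subsequence can have a vanishing overlap. $\Box$

\section{Conclusion}\label{end}

For Gaussian patterns with nonnegative summable covariance, the ergodic phase of the Hopfield network is the high temperature phase of a lattice ferromagnet, with its coupling fixed by (\ref{self}). This phase ends when $K^2B(K)$ reaches the load or when the ferromagnet becomes critical, whichever happens first. For nearest neighbor covariances in $d\le4$ the first alternative always occurs. In these dimensions no finite load brings the ergodic network to the Ising critical point.

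Some questions are left open. We have not treated the single point $\beta=\beta_c$ when $\alpha\ge\alpha_*$. Below the critical temperature we prove that the overlap does not vanish, but we do not decide where the network is magnetized or where replica symmetry is broken. Finally, the proofs use $c\ge0$ through the correlation inequalities, and we make no claim for covariances that take both signs.

\end{document}
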